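# The other roots of the optimality equations of a semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods and perturbation bounds for semidefinite programs often replace the complementarity condition $XZ=0$ by $XZ+ZX=0$. This paper counts the roots of the resulting square system. For generic data with $n\times n$ matrices and $m$ constraints, there are exactly $\binom{n(n+1)/2}{m}$ complex roots, all nonsingular. We determine how many have any prescribed ranks of $X$ and $Z$. The answer is the number of ways of marking $m$ cells of a triangular board so that $n$ annihilating walkers, steered by the marks, leave through its two sides in prescribed numbers. The case without annihilation gives the algebraic degree of semidefinite programming. We deduce rank inequalities of Pataki type for all the roots, and find their average ranks when $m$ is proportional to $n^2$. The block diagonal version of the rule reduces to the enumeration of bases in linear programming.

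**Key words.** semidefinite programming – anticommuting matrices – algebraic degree – excess intersection – annihilating random walks

## 1. Introduction and notation

The solution of a semidefinite program (SDP) is one root of a square system of polynomial equations. We ask what the other roots are.

Let $\mathcal S$ be the space of complex symmetric $n\times n$ matrices. It has dimension $N=n(n+1)/2$ and carries the bilinear form $X\bullet Z=\operatorname{trace}(XZ)$. Fix $0<m<N$. Given $A_1,\dots,A_m,C\in\mathcal S$ and $b\in\mathbb C^m$, put $\mathbf AX=(A_i\bullet X)_{i=1}^m$ and $\mathbf A^Ty=\sum_i y_iA_i$. Real data define the programs

$$\min\{C\bullet X:\ \mathbf AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathbf A^Ty+Z=C,\ Z\succeq0\}.$$

Under the Slater condition, their solutions are the real roots, with $X,Z\succeq0$, of

$$F(X,y,Z)=\begin{pmatrix}\mathbf AX-b\\ \mathbf A^Ty+Z-C\\ \tfrac12(XZ+ZX)\end{pmatrix}.\tag{1}$$

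Alizadeh, Haeberly and Overton [2] based an interior-point method on this map. Nayakkankuppam and Overton [16] obtained perturbation bounds by locating a root of $F$ with the Kantorovič theorem and then checking that it is semidefinite.

Without semidefiniteness, a root need not even be complementary. For example, take

$$m=1,\qquad A_1=\operatorname{Diag}(4,1),\qquad b=3,\qquad C=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $X=\operatorname{Diag}(1,-1)$, $y=0$, $Z=C$ is a root at which $XZ$ is invertible. The roots with $XZ=0$ are counted by the algebraic degree of semidefinite programming [17, 9, 14]. We count all of them, according to the following classification.

**Definition 1.** *A pair $(X,Z)\in\mathcal S\times\mathcal S$ with $XZ+ZX=0$ has type $(r,s)$ if*

$$\dim\ker Z=r,\qquad \dim\ker X=s,\qquad \operatorname{rank}XZ=n-r-s.$$

*A pair of nonnegative integers $(r,s)$ is admissible if $n-r-s=2k$ for an integer $k\ge0$.*

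Only admissible types occur, because $XZ$ is skew-symmetric. Complementarity is the case $k=0$.

The count uses a game on the $N$ cells $(i,j)$, $1\le i\le j\le n$, of the upper triangle of a matrix.

**Definition 2.** *Let $B$ be a set of cells, called marked. Place one walker on each diagonal cell. In each round all walkers move at once: one step right from a marked cell, and one step up from an unmarked cell. Two walkers that arrive at the same cell annihilate each other. The set $B$ has type $(r,s)$ if $r$ walkers leave the board through its right side and $s$ leave through its top. We write $\nu(m,r,s)$ for the number of sets of $m$ cells having type $(r,s)$.*

Here $k=(n-r-s)/2$ is the number of annihilations. Our main result, Theorem 2, says that for generic data $F$ has exactly $\nu(m,r,s)$ roots of type $(r,s)$. For $n=3$ the numbers are as follows.

| type | $k$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
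|---|---|---|---|---|---|---|
| $(1,2)$ | 0 | 3 | 6 | 4 | 0 | 0 |
| $(2,1)$ | 0 | 0 | 0 | 4 | 6 | 3 |
| $(0,1)$ | 1 | 3 | 6 | 6 | 3 | 0 |
| $(1,0)$ | 1 | 0 | 3 | 6 | 6 | 3 |
| total | | 6 | 15 | 20 | 15 | 6 |

*Generic* means outside a proper algebraic subset of the data space, so it covers almost all real data. A root is *nonsingular* if the Jacobian of $F$ is invertible there. We write $\mathrm{Gr}(j,n)$ for the Grassmannian of $j$-planes in $\mathbb C^n$, and $c(E)$ for the total Chern class of a bundle $E$. Sums and differences of bundles are taken in the Grothendieck group.

## 2. Counting the roots for SDP

We first identify the root counts with the coefficients of certain cycle classes. We then show that these classes, and the generating functions of the numbers $\nu$, solve the same triangular linear system. The main tool is the following result, which we quote.

**Theorem 1** ([5], §14.1 and Theorem 6.3). *Let $\gamma$ be a section of a vector bundle $G$ on a smooth variety $M$, with zero scheme $\mathcal Z$. There is a cycle class on $\mathcal Z$, of dimension $\dim M-\operatorname{rank}G$, whose image on $M$ is $c_{\rm top}(G)\cap[M]$. Its formation commutes with restriction to open subsets of $M$. If $\mathcal Z$ is smooth with normal bundle $\mathcal N$, the class is $c_{\rm top}(G/\mathcal N)\cap[\mathcal Z]$.*

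Let $\mathcal V=\{(X,Z)\in\mathcal S\times\mathcal S: XZ+ZX=0\}$.

**Lemma 1.** *The variety $\mathcal V$ has one irreducible component $\mathcal V_{r,s}$ for each admissible $(r,s)$, and each has dimension $N$. On a dense open subset $\mathcal V^\circ_{r,s}$ of $\mathcal V_{r,s}$, the pairs have type $(r,s)$ and the differential of $(X,Z)\mapsto XZ+ZX$ is onto $\mathcal S$.*

The proof is in Appendix B.

Embed $\mathcal S\times\mathcal S$ in $\mathbb P^N\times\mathbb P^N$, with coordinates $(X:x_0)$, $(Z:z_0)$ and hyperplane classes $p$, $q$. The equation $XZ+ZX=0$ is bihomogeneous and does not involve $x_0,z_0$. The components of its projective zero set are therefore the closures $\overline{\mathcal V}_{r,s}$. The class of $\overline{\mathcal V}_{r,s}$ is a homogeneous polynomial $P_{r,s}(p,q)$ of degree $N$.

**Lemma 2.** *For generic data, every root of $F$ is nonsingular and has an admissible type. The number of roots of type $(r,s)$ is the coefficient of $p^{N-m}q^m$ in $P_{r,s}$.*

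*Proof.* Fix $\mathbf A$ of rank $m$. The roots form the fiber over $(b,C)$ of the map

$$\mathcal V\times\mathbb C^m\to\mathbb C^m\times\mathcal S,\qquad (X,Z,y)\mapsto(\mathbf AX,\ \mathbf A^Ty+Z),$$

whose source and target both have dimension $N+m$. For generic $(b,C)$, the fiber lies over $\bigcup\mathcal V^\circ_{r,s}$ and, by generic smoothness, the differential is bijective along it. The kernel of this differential is the kernel of the Jacobian of $F$. This proves the first assertion.

Let $\mathcal L=\ker\mathbf A$. The conditions $\mathbf AX=x_0b$ and $Z-z_0C\in\mathcal L^\perp$ define a product $\Pi$ of two linear spaces, with class $p^mq^{N-m}$. We have just seen that $\Pi$ meets each $\overline{\mathcal V}_{r,s}$ transversally where $x_0z_0\ne0$. It remains to exclude intersections at infinity. This needs an argument because $\mathcal L$ and $\mathcal L^\perp$ do not vary independently.

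We claim that for a generic subspace $\mathcal M\subset\mathcal S$ of any dimension $j$, no pair in $\mathcal V$ has $0\ne X\in\mathcal M$ and $0\ne Z\in\mathcal M^\perp$. We may assume $0<j<N$. Up to scaling, the pairs of nonzero matrices in $\mathcal V$ form a set of dimension at most $N-2$, and each satisfies $X\bullet Z=0$. For a given pair, the condition $X\in\mathcal M\subset Z^\perp$ has codimension

$$j(N-j)-(j-1)(N-j-1)=N-1$$

in the Grassmannian. The claim follows.

For generic data $b\ne0$ and $C\notin\mathcal L^\perp$, so $X$ and $Z$ are nonzero on $\Pi$. Since $X\bullet Z=0$, an intersection point at infinity contradicts the claim, with

- $\mathcal M=\mathcal L$ if $x_0=z_0=0$;
- $\mathcal M=\mathcal L\cap C^\perp$ if $x_0=0\ne z_0$;
- $\mathcal M=\mathbf A^{-1}(\mathbb Cb)$ if $x_0\ne0=z_0$.

Each of these subspaces is generic when the data are. □

Some notation is needed for the linear system. Let $\mathcal P_n$ be the space of polynomials in $x$ of degree less than $n$. For numbers $p,q>0$ with $p+q=1$, and for $1\le i\le n$, put

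$$e_i=x^{n-i}(x+1)^{i-1},\qquad f_i=p\,x^{n-i}(x+p)^{i-1},\qquad g_i=q\,(x+p)^{n-i}(x+1)^{i-1}.\tag{2}$$

For $K=\{k_1<\dots<k_j\}$, let

$$e_K=e_{k_1}\wedge\dots\wedge e_{k_j},\qquad \epsilon(K)=(-1)^{\sum_l(k_l-l)}.$$

Put $\mathbf e_j=\sum_{|K|=j}e_K$, and define $\mathbf f_j$ and $\mathbf g_j$ in the same way. The $e_K$ form a basis of the exterior algebra $\Lambda\mathcal P_n$, so the rule $\epsilon(e_K)=\epsilon(K)$ defines a linear form on it. Finally, let

$$\kappa_{\rho,\sigma}(r,s)=\sum_{\substack{I\subset\{1,\dots,s\}\\|I|=\sigma}}\ \ \sum_{\substack{J\subset\{s+1,\dots,s+r\}\\|J|=\rho}}\epsilon(I\cup J).\tag{3}$$

This number is $0$ unless $r\ge\rho$ and $s\ge\sigma$, and it is $1$ when $(r,s)=(\rho,\sigma)$.

**Lemma 3.** *If $\rho,\sigma\ge0$ and $\rho+\sigma\le n$, then*

$$\sum_{(r,s)\ \mathrm{admissible}}\kappa_{\rho,\sigma}(r,s)\,P_{r,s}(p,q)=\epsilon(\mathbf f_\sigma\wedge\mathbf g_\rho).\tag{4}$$

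*Proof.* We construct an $N$-dimensional cycle supported on $\bigcup\overline{\mathcal V}_{r,s}$. We then compute its class, which is the right side of (4), and its multiplicities, which are the numbers $\kappa$. Both computations use Lemma 5 of Appendix A, where elements of $\Lambda^j\mathcal P_n$ are read as characteristic classes of bundles of rank $j$.

*The cycle.* Put $\tau=\rho+\sigma$. Let $\Omega$ be the variety of triples $(S,W,R)$ of subspaces of $\mathbb C^n$, of dimensions $\sigma,\tau,\rho$, subject only to $S\subset W$. The same letters denote the tautological bundles, and $U=(W/S)^*$. Let

$$M\subset\Omega\times\mathbb P^N\times\mathbb P^N$$

be defined by $XS=0$ and $ZR=0$. It is a fiber product of two projective bundles over $\Omega$, hence smooth. Its class is

$$c_{\rm top}\big(H_S\otimes\mathcal O(1,0)\big)\ c_{\rm top}\big(H_R\otimes\mathcal O(0,1)\big),$$

where $H_S=\mathcal S/\{X:XS=0\}$ and $H_R$ is defined likewise. Restricting bilinear forms to $\mathbb C^n\times S$ identifies $H_S$ with the kernel of the surjection $(\mathbb C^n)^*\otimes S^*\to\Lambda^2S^*$. Hence

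$$H_S=nS^*-\Lambda^2S^*,\qquad H_R=nR^*-\Lambda^2R^*.\tag{5}$$

Let $G$ be the bundle on $\Omega$ of pairs $(Y,\beta)$, where $Y\in\mathcal S$, $\beta$ is a bilinear form on $(W/S)\times(\mathbb C^n/R)$, and

$$u^TYv=\beta(u,v)+\beta(v,u)\quad\text{for all }u,v\in W.$$

These conditions have constant rank, since $\mathcal S\to\mathrm{Sym}^2W^*$ is onto. Thus

$$G=\mathcal S+U\otimes(\mathbb C^n/R)^*-\mathrm{Sym}^2W^*.\tag{6}$$

On $M$, the formulas $Y=XZ+ZX$ and $\beta(u,v)=u^TXZv$ define a section of $G\otimes\mathcal O(1,1)$. Its zero scheme $\mathcal Z$ is given by

$$XZ+ZX=0,\qquad XS=0,\qquad ZXW=0,\qquad ZR=0.\tag{7}$$

We have

$$\begin{aligned}\dim M&=\sigma(n-\sigma)+\rho(n-\tau)+\rho(n-\rho)+2N-n\tau+\tbinom\sigma2+\tbinom\rho2,\\ \operatorname{rank}G&=N+\rho(n-\rho)-\tbinom{\tau+1}2,\end{aligned}$$

and the difference is $N$. Push the class given by Theorem 1 forward along the proper map $\mathcal Z\to\bigcup\overline{\mathcal V}_{r,s}$. By Lemma 1, the result is $\sum\mu_{r,s}[\overline{\mathcal V}_{r,s}]$ for uniquely determined integers $\mu_{r,s}$.

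*Its class.* The polynomial $\sum\mu_{r,s}P_{r,s}$ is the integral over $\Omega$ of $[M]\,c_{\rm top}(G\otimes\mathcal O(1,1))$. The relations $p^{N+1}=q^{N+1}=0$ play no role in degree $N$, so we may substitute numbers $p,q$ with $p+q=1$. The last factor then becomes $c(G)$. By (5), (6) and Lemma 5(i),

$$\sum\mu_{r,s}P_{r,s}=\int_\Omega\mathbf f_\sigma(S^*)\ \mathbf f'_\rho(R^*)\ \frac{c\big(U\otimes(\mathbb C^n/R)^*\big)}{c(\mathrm{Sym}^2W^*)},$$

where $f'_i$ is $f_i$ with $q$ in place of $p$. In the notation of Appendix A, $(f'_i)^\dagger=g_{n+1-i}$, and hence $(\mathbf f'_\rho)^\dagger=\mathbf g_\rho$. We integrate over $R$ by Lemma 5(ii), over $S\subset W$ by Lemma 5(iii), and over $W$ by Lemma 5(iv). The result is $\epsilon(\mathbf f_\sigma\wedge\mathbf g_\rho)$.

*Its multiplicities.* We may compute $\mu_{r,s}$ over $\mathcal V^\circ_{r,s}$. There the scheme $XZ+ZX=0$ is smooth, and $X$, $Z$, $ZX$ have constant coranks $s$, $r$, $r+s$. By (7), the scheme $\mathcal Z$ is then a tower of Grassmann bundles over $\mathcal V^\circ_{r,s}$, with fiber

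$$\Phi=\{(S,W,R):\ S\subset\ker X,\ \ S\subset W\subset\ker ZX,\ \ R\subset\ker Z\}.$$

If $\sigma>s$ or $\rho>r$, the fiber is empty and $\mu_{r,s}=0=\kappa_{\rho,\sigma}(r,s)$. Otherwise Theorem 1 gives $\mu_{r,s}=\int_\Phi c(G-\mathcal N)$. On $\Phi$, modulo trivial bundles,

$$\mathcal N=T\Omega-T\Phi-H_S-H_R,\qquad T\Omega-T\Phi=(n-s)S^*+(n-r-s)U+(n-r)R^*.$$

When (5) and (6) are substituted, $n$ cancels:

$$\mu_{r,s}=\int_\Phi c(sS^*-\Lambda^2S^*)\ c(rR^*-\Lambda^2R^*)\ c(U)^s\ \frac{c\big(U\otimes(\ker Z/R)^*\big)}{c(\mathrm{Sym}^2W^*)}.$$

Let a superscript show the dimension used in place of $n$ in (2). By Lemma 5(i) with $p=1$, the first two factors are $\mathbf e^{(s)}_\sigma(S^*)$ and $\mathbf e^{(r)}_\rho(R^*)$. In dimension $r$ we have $(e_i^{(r)})^\dagger=e^{(r)}_{r+1-i}$, so integration over $R$ leaves $\mathbf e^{(r)}_\rho(U)$.

In the variety of all flags $S\subset W\subset\ker ZX$, the locus $S\subset\ker X$ has class $c_\sigma(S^*)^r$. This factor multiplies each $e_i^{(s)}$ by $x^r$, and the factor $c(U)^s$ multiplies each $e_i^{(r)}$ by $(x+1)^s$. Now

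$$x^re_i^{(s)}=e_i^{(r+s)},\qquad (x+1)^se_i^{(r)}=e_{s+i}^{(r+s)}.$$

Parts (iii) and (iv) of Lemma 5, in dimension $r+s$, therefore turn the remaining integral into the sum (3). Thus $\mu_{r,s}=\kappa_{\rho,\sigma}(r,s)$. □

Next, mark each cell of the board independently with probability $q$. The marked set has type $(r,s)$ with probability

$$Q_{r,s}(p,q)=\sum_{m=0}^N\nu(m,r,s)\,p^{N-m}q^m.$$

**Lemma 4.** *Identity (4) also holds with $Q_{r,s}$ in place of $P_{r,s}$.*

*Proof.* For $1\le l\le n$, let path $l$ start at $(l,l)$ and follow the marks, ignoring annihilation. Paths that meet coincide from then on. By induction on $j-i$, a walker survives at $(i,j)$ exactly when an odd number of paths pass through that cell.

Order the $2n$ exits clockwise: first the tops of columns $1,\dots,n$, then the right ends of rows $1,\dots,n$. Paths cannot cross, so the exit of path $l$ is nondecreasing in $l$.

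Put $w_{ij}=x^{n-j}(x+p)^{j-i}(x+1)^{i-1}$. Since $x+p=qx+p(x+1)$, these polynomials satisfy the de Casteljau recurrence

$$w_{ii}=e_i,\qquad w_{ij}=q\,w_{i,j-1}+p\,w_{i+1,j}\quad(i<j).$$

Hence the coefficient of $e_l$ in $w_{ij}$ is the probability that path $l$ visits $(i,j)$. Its coefficient in $f_j=pw_{1j}$ is the probability that path $l$ exits at the top of column $j$. Its coefficient in $g_i=qw_{in}$ is the probability that it exits at the end of row $i$.

By the Lindström–Gessel–Viennot lemma [8], a minor of this matrix of probabilities is the total weight of the systems of disjoint paths joining the chosen starts to the chosen exits. Call $K$ *good* if its paths have distinct exits, $\sigma$ at the top and $\rho$ at the right. The coefficient of $e_K$ in $\mathbf f_\sigma\wedge\mathbf g_\rho$ is then the probability that $K$ is good, so

$$\epsilon(\mathbf f_\sigma\wedge\mathbf g_\rho)=\mathbb E\sum_{K\ \rm good}\epsilon(K).\tag{8}$$

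Fix a marking of type $(r,s)$. Grouping the paths by exit cuts $\{1,\dots,n\}$ into intervals. Exactly $r+s$ of these have odd length, and the first $s$ of those lead to the top. A good set picks one element from each of $\sigma$ top intervals and $\rho$ right intervals. Moreover,

$$\epsilon(K)=(-1)^{|K|(|K|+1)/2}\prod_{l\in K}(-1)^l .$$

The sum of $(-1)^l$ is $0$ over an interval of even length, and $(-1)^t$ over the $t$-th interval of odd length. The inner sum in (8) is therefore $\kappa_{\rho,\sigma}(r,s)$. □

**Theorem 2.** *Let $0<m<N$, and let $(\mathbf A,b,C)$ be generic. Then*

*(i) $F$ has exactly $\binom Nm$ complex roots, each nonsingular and of admissible type;*

*(ii) exactly $\nu(m,r,s)$ of them have type $(r,s)$.*

*Proof.* By Lemmas 3 and 4, for every admissible $(\rho,\sigma)$,

$$\sum_{r\ge\rho,\ s\ge\sigma}\kappa_{\rho,\sigma}(r,s)\,(P_{r,s}-Q_{r,s})=0,$$

and the term $(r,s)=(\rho,\sigma)$ has coefficient $1$. Descending induction on $\rho+\sigma$ gives $P_{\rho,\sigma}=Q_{\rho,\sigma}$ whenever $p,q>0$ and $p+q=1$. Both polynomials are homogeneous of degree $N$, so they coincide. Lemma 2 now gives (ii), and summing over types gives (i). □

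Let $\delta(m,n,s)$ denote the algebraic degree of semidefinite programming [17], which is the generic number of roots with $XZ=0$ and $\operatorname{rank}Z=s$. The case $k=0$ of the theorem reads as follows.

**Corollary 1.** *For $0<s<n$, the degree $\delta(m,n,s)$ is the number of ways to mark $m$ cells so that no two walkers meet and exactly $s$ leave through the top.*

The next corollary extends the rank inequalities of [1, 18], which are its case $k=0$.

**Corollary 2.** *Let $n=r+s+2k$ with $r,s,k\ge0$. For generic data, $F$ has a root of type $(r,s)$ if and only if*

$$\binom{r+1}2+k\ \le\ m\ \le\ N-\binom{s+1}2-k.$$

*Proof.* No two walkers ever move out of the same cell. A walker that starts at $(l,l)$ and exits on the right uses $n-l+1$ marked cells, so $r$ such walkers use at least $\binom{r+1}2$. Each annihilation uses one more marked cell. This gives the lower bound. Counting unmarked cells gives the upper bound.

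Conversely, leave the first $s$ columns unmarked and mark the last $r$ rows. Make the remaining $2k$ diagonal cells alternately marked and unmarked, starting with a marked one. The middle walkers annihilate in the first round, so the type is $(r,s)$ however the other cells are chosen. These choices give every $m$ in the stated range. □

At a complementary root, the coranks of $X$ and $Z$ add up to $n$. At a typical root, both matrices have nearly full rank.

**Corollary 3.** *Fix $\eta>0$ and suppose $\eta\le m/N\le1-\eta$. For generic data, the averages of $\dim\ker Z$ and $\dim\ker X$ over all roots of $F$ are respectively*

$$\sqrt{\frac{n\,m}{\pi(N-m)}}+O(1)\qquad\text{and}\qquad\sqrt{\frac{n\,(N-m)}{\pi m}}+O(1),$$

*with constants depending only on $\eta$.*

*Proof.* Reflecting the board in its antidiagonal and complementing the marks exchanges the two statements, so we prove the first.

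Begin with independent marks of probability $q=m/N$. Fix a cell on the $t$-th superdiagonal. On each lower diagonal, the cells that lead to it form an interval. Going down one diagonal, the change in this interval is decided by two new cells, one at each end. Its length starts at $1$, changes by $+1$ or $-1$ with probability $pq$ each, and is absorbed at $0$. The fixed cell holds a walker exactly when the length after $t$ steps is odd.

Let $L_t$ be the unabsorbed walk with these steps, started at $0$. By reflection, the length equals $l\ge1$ with probability $\Pr(L_t=l-1)-\Pr(L_t=l+1)$. The sum over odd $l$ telescopes to

$$a_t=\Pr(L_t=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-4pq\sin^2\frac\theta2\Big)^t d\theta .$$

Laplace's method gives $a_t=(4\pi pqt)^{-1/2}+O(t^{-3/2})$ for $t\ge1$. The expected number of right exits is thus

$$q\sum_{t<n}a_t=\sqrt{nq/(\pi p)}+O(1).$$

Whether a given exit is used was decided by inspecting at most $2n$ distinct cells, one after another. For a uniformly random set of $m$ marks, the answers are draws from an urn of $N$ balls without replacement, instead of with replacement. For two colors, the variation distance between these laws is $O(n/N)$ [4, Theorem 4]. Summing over the $n$ right exits changes the expectation by $O(1)$. Theorem 2 completes the proof. □

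## 3. Block diagonal programs and linear programming

### 3.1. Block diagonal programs

Suppose that all matrices are block diagonal, with blocks of orders $n_1,\dots,n_h$, and let $N=\sum_i n_i(n_i+1)/2$. The type of a root is now the list of the types of its blocks. The game is played on $h$ separate boards, which together have $N$ cells.

**Theorem 3.** *For generic block diagonal data, $F$ has $\binom Nm$ complex roots, all nonsingular. The number of roots of any given type equals the number of sets of $m$ cells having that type.*

*Proof.* The variety $\mathcal V$ is the product of the varieties of the blocks. The proof of Lemma 2 used only the conclusions of Lemma 1, bihomogeneity, and the relation $X\bullet Z=0$. All of these pass to the product. The class $P_{r,s}$ is the multidegree of $\mathcal V_{r,s}$, and multidegrees multiply under products [15, Ch. 8]. The polynomials $Q_{r,s}$ also multiply, because the boards are independent. □

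### 3.2. Linear programming

If every block has order one, each board is a single cell and no annihilation can occur. A marked cell has type $(1,0)$, which means $z_i=0\ne x_i$. An unmarked cell has type $(0,1)$, which means $x_i=0\ne z_i$.

Theorem 3 then says that a generic linear program has one primal–dual basic solution for each choice of $m$ basic variables. For the purpose of counting, the marked sets of Definition 2 are thus the semidefinite counterpart of bases.

## 4. Concluding remarks

The upper bound $\binom Nm$ on the number of isolated roots is the usual two-homogeneous Bézout number. The main content of Theorem 2 is the way this number divides among the types.

The closest earlier results concern $k=0$. Nie, Ranestad and Sturmfels [17] introduced the algebraic degree. Graf von Bothmer and Ranestad [9] computed it by integrating over a Grassmannian, and Manivel, Michałek, Monin, Seynnaeve and Vodička [14] proved a second formula, conjectured in [17]. The formula of [9] is built from minors of Pascal's matrix, so an interpretation of that case by disjoint paths is to be expected. Lemma 3 borrows from [9] the idea of recording kernels on a Grassmannian. The method there desingularizes one component. Our cycles spread over many components, and their excess multiplicities give access to $k>0$.

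Chen and Wang [3] found the components of the variety of all anticommuting pairs, without symmetry. These have the same index set as ours, and our normal form is the symmetric version of theirs. Their components have the unequal dimensions $n^2+k$, whereas our argument depends on the equal dimensions in Lemma 1. Knutson [11] studied the commuting variety through a reducible complete intersection, and Knutson and Zinn-Justin [12] related degrees of components of a similar scheme to a stochastic model. The parity relation between coalescing and annihilating walks, used in Lemma 4 and Corollary 3, is classical [10].

The non-complementary roots do not affect the perturbation bound of [16]. The proof of Theorem 2 there treats the root supplied by the Kantorovič theorem as complementary, and this step can be justified as follows. Let $(X_0,Z_0)$ be a strictly complementary solution, and let $\delta_0$ be the least eigenvalue of $X_0+Z_0$. Let $(X,Z)$ be a real anticommuting pair with $XZ\ne0$. Then $X$ has an eigenvector $v$, with eigenvalue $\lambda\ne0$, such that $Zv\ne0$. The vector $Zv$ is an eigenvector for $-\lambda$. The orthogonal projector $P$ onto the span of $v$ and $Zv$ satisfies $P\bullet X=P\bullet Z=0$. Hence

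$$2\delta_0\le P\bullet(X_0-X)+P\bullet(Z_0-Z)\le2\big(\|X-X_0\|_F^2+\|Z-Z_0\|_F^2\big)^{1/2}.$$

Such pairs therefore lie outside the open ball of radius $\delta_0$ used in [16].

Theorem 2 equates two numbers and does not attach a particular root to each marked set. It also counts complex roots. For generic real data with $m=1$ and $A_1\succ0$, all $N$ roots are real. Indeed, $y$ is an eigenvalue of the symmetric definite pencil $X\mapsto(C-yA_1)X+X(C-yA_1)$, and $X$ is then the unique solution of a real linear system. We do not know whether all the roots can be real for every $m$ and $n$.

## Appendices

### A. Integrals over Grassmannians

Identify $\phi=\phi_1\wedge\dots\wedge\phi_j\in\Lambda^j\mathcal P_n$ with the symmetric polynomial

$$\det\big(\phi_i(x_l)\big)\Big/\prod_{i<l}(x_i-x_l).$$

Write $\phi(E)$ for its value at the Chern roots of a bundle $E$ of rank $j$. Under this identification, $\Lambda^j\mathcal P_n$ is spanned by the Schur polynomials $s_\lambda$ with $\lambda_1\le n-j$. Define linear maps by

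$$\phi_i^\dagger(x)=(-1)^{n-1}\phi_i(-1-x),\qquad(\phi_1\wedge\dots\wedge\phi_j)^\dagger=\phi_j^\dagger\wedge\dots\wedge\phi_1^\dagger.$$

We use Littlewood's identity [13, I.5, Example 4]:

$$\sum_\lambda s_\lambda(\xi_1,\dots,\xi_j)=\prod_i(1-\xi_i)^{-1}\prod_{i<l}(1-\xi_i\xi_l)^{-1}.\tag{9}$$

**Lemma 5.** *Let $S$, $R$ and $W$ denote tautological subbundles.*

*(i) Let $x_1,\dots,x_j$ be the Chern roots of $S^*$ on $\mathrm{Gr}(j,n)$. For any $p\ne0$, with $f_i$ as in (2),*

$$\prod_i(p+x_i)^n\Big/\prod_{i<l}(p+x_i+x_l)=\mathbf f_j(S^*).$$

*(ii) If $U$ is a bundle of rank $j$ on another variety and $\phi\in\Lambda^j\mathcal P_n$, then*

$$\int_{\mathrm{Gr}(j,n)}\phi(R^*)\,c\big(U\otimes(\mathbb C^n/R)^*\big)=\phi^\dagger(U).$$

*(iii) Push-forward along the Grassmann bundle of subspaces $S\subset W$ sends $\phi(S^*)\,\psi((W/S)^*)$ to $(\phi\wedge\psi)(W^*)$.*

*(iv) For $\phi\in\Lambda^j\mathcal P_n$,*

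$$\int_{\mathrm{Gr}(j,n)}\phi(W^*)\big/c(\mathrm{Sym}^2W^*)=\epsilon(\phi).$$

*Proof.* (i) Put $\xi=x/(p+x)$. Then

$$\frac{x_i-x_l}{p+x_i+x_l}=\frac{\xi_i-\xi_l}{1-\xi_i\xi_l},\qquad (p+x)^n(1-\xi)\xi^a=p\,x^a(p+x)^{n-1-a}.\tag{10}$$

By (9), the left side of (i), multiplied by $\prod_{i<l}(x_i-x_l)$, is the power series

$$\sum_{a_1>\dots>a_j\ge0}\det\big(p\,x_l^{a_i}(p+x_l)^{n-1-a_i}\big).$$

The terms with $a_1<n$ give $\mathbf f_j$. The others give Schur polynomials with $\lambda_1>n-j$, which vanish on the Grassmannian.

(ii) Let $u_i$ and $v_l$ be the Chern roots of $U$ and $\mathbb C^n/R$, and put $y_i=-1-u_i$. The Chern class in the integrand is

$$\prod_{i,l}(1+u_i-v_l)=(-1)^{j(n-j)}\prod_{i,l}(y_i+v_l).$$

The dual Cauchy identity [13, I.4] and the duality of Schubert classes [5, §14.6] give $\int s_\lambda(R^*)\prod_{i,l}(y_i+v_l)=s_\lambda(y)$ for $\lambda_1\le n-j$. The integral is therefore $(-1)^{j(n-j)}\phi(y)$. This equals $\phi^\dagger(U)$, because $j(n-j)\equiv j(n-1)\pmod 2$ and reversing the wedge compensates for the change of sign in the Vandermonde product.

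(iii) Let $w_i$ be the Chern roots of $W^*$. The Gysin formula for Grassmann bundles [6, Ch. 4] expresses the push-forward as

$$\sum_{|I|=\operatorname{rank}S}\frac{\phi(w_I)\,\psi(w_{I^c})}{\prod_{i\in I,\ l\notin I}(w_i-w_l)}.$$

This is the Laplace expansion of $(\phi\wedge\psi)(w)$.

(iv) The integral over $\mathrm{Gr}(j,n)$ of a symmetric series $\psi$ in the Chern roots of $W^*$ is

$$\frac1{j!}\operatorname*{Res}_{x=0}\ \psi(x)\prod_{i\ne l}(x_i-x_l)\prod_l\frac{dx_l}{x_l^n},$$

as one checks on Schur polynomials. For $\phi=e_K$, the $j!$ terms of the determinant contribute equally, so the integral in (iv) is

$$\operatorname*{Res}_{x=0}\ \prod_{i<l}\frac{x_l-x_i}{1+x_i+x_l}\ \prod_l\frac{e_{k_l}(x_l)\,dx_l}{x_l^n(1+2x_l)}.$$

The substitution $\xi=x/(1+x)$, together with (10), turns this into

$$\operatorname*{Res}_{\xi=0}\ \prod_{i<l}\frac{\xi_l-\xi_i}{1-\xi_i\xi_l}\ \prod_l\frac{\xi_l^{-k_l}\,d\xi_l}{1+\xi_l}.$$

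Apply (9) at $-\xi$. Only the partition with parts $k_l-l$ contributes, and it contributes $(-1)^{\sum_l(k_l-l)}=\epsilon(K)$. □

### B. Anticommuting symmetric matrices

Here we prove Lemma 1, using three classical facts [7, Chs. VIII and XI].

- Every Jordan block is similar to a symmetric matrix.
- Similar complex symmetric matrices are conjugate under $O(n,\mathbb C)$.
- For Jordan blocks $J_1,J_2$ of orders $n_1,n_2$, the solutions of $J_1Y=YJ_2$ form a space of dimension $\min(n_1,n_2)$ if the eigenvalues agree, and $0$ otherwise.

Thus each $X\in\mathcal S$ is orthogonally conjugate to a direct sum of symmetric blocks, each similar to a single Jordan block.

Let $c$ be the dimension of the centralizer of $X$ among all matrices. The map $Y\mapsto XY-YX$ exchanges symmetric and skew-symmetric matrices and is skew-adjoint for the trace form. Its two restrictions therefore have equal rank, so the orthogonal orbit of $X$ has dimension $(n^2-c)/2$.

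Partition $\mathcal V$ into finitely many pieces according to the Jordan block sizes of $X$, recording also which eigenvalue is zero and which pairs of eigenvalues are opposite. On a given piece, let $a$ be the number of distinct nonzero squares of eigenvalues. Let $z$ be the dimension of the space of symmetric matrices anticommuting with $X$. The piece has dimension

$$a+\tfrac12(n^2-c)+z=N+\Big[a+z-\tfrac12(c+n)\Big].$$

The bracket is a sum of contributions from the classes $\{\lambda,-\lambda\}$ of eigenvalues.

For $\lambda\ne0$, let $\alpha_i$ and $\alpha'_i$ be the numbers of blocks of order at least $i$ for $\lambda$ and $-\lambda$. The class contributes $\sum_i\alpha_i\alpha_i'$ to $z$ and $\sum_i(\alpha_i^2+\alpha_i'^2)$ to $c$. Its contribution to the bracket is

$$1-\tfrac12\sum_i\big[(\alpha_i-\alpha'_i)^2+\alpha_i+\alpha'_i\big].$$

This is at most $0$, with equality exactly when $\lambda$ and $-\lambda$ each have algebraic multiplicity at most one.

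For $\lambda=0$, let the blocks have orders $n_i$. The off-diagonal terms $\min(n_i,n_j)$ cancel, leaving $\sum_i(z_i-n_i)$. Here $z_i\le n_i$ is the dimension of the space of symmetric matrices anticommuting with the $i$-th block $X_i$. Clearly $z_i=1$ if $n_i=1$.

If $n_i\ge2$, then $z_i<n_i$. Indeed, $X_i$ is similar to $-X_i$, so some invertible $Y$ anticommutes with it. Either $Y$ is not symmetric, or $X_iY$ is a nonzero skew-symmetric matrix anticommuting with $X_i$.

Hence all pieces have dimension at most $N$. Those of dimension $N$ consist of the orthogonal conjugates of

$$\begin{aligned}X&=\operatorname{Diag}(\lambda_1,-\lambda_1,\dots,\lambda_k,-\lambda_k)\oplus\operatorname{Diag}(\lambda_{k+1},\dots,\lambda_{k+r})\oplus0_s,\\ Z&=\bigoplus_{i=1}^k\begin{pmatrix}0&\omega_i\\ \omega_i&0\end{pmatrix}\oplus0_r\oplus Z',\end{aligned}$$

where the $\lambda_i^2$ are distinct and nonzero, the $\omega_i$ are arbitrary, and $Z'$ is any symmetric matrix of order $s$. Changing the sign of a coordinate preserves this form, so conjugation by the connected group $SO(n,\mathbb C)$ suffices. Each such piece is therefore irreducible, and its generic pair has type $(r,s)$.

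Since $\mathcal V$ is cut out of a space of dimension $2N$ by $N$ equations, each of its components has dimension at least $N$. The components are thus the closures of these pieces.

Finally, take all $\omega_i=1$ and $Z'=I$. The differential of $XZ+ZX$ is

$$(\dot X,\dot Z)\mapsto(X\dot Z+\dot ZX)+(Z\dot X+\dot XZ).$$

The first term reaches every entry except the off-diagonal entries of the $k$ blocks of order two and the entries of the last block. The former are reached by taking $\dot X$ to be the identity on one block of order two. The latter are reached by taking $\dot X$ supported on the last block. The differential is therefore onto at this point, and hence on a dense open subset of $\mathcal V_{r,s}$. □
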